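\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\def\mb{\mathbf}
\def\mc{\mathcal}
\def\ol{\overline}
\def\ul{\underline}
\def\wt{\widetilde}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\bpi{\boldsymbol\pi}
\def\bxi{\boldsymbol\xi}
\def\sE{\mathsf{E}}
\def\sS{\mathsf{S}}
\def\PS{\textbf{\texttt{Push-SAGA}}}
\allowdisplaybreaks

\title{\huge\textbf{The exact complexity of Push-SAGA over directed graphs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the worst-case linear rate of Push-SAGA, the variance-reduced method of Qureshi, Xin, Kar, and Khan for strongly convex finite sums over directed graphs. Consider $n$ nodes with at most $M$ smooth components each, condition number $\kappa$, spectral gap $1-\lambda$, and smallest Perron weight $1/(n\nu)$. We show that the number of iterations per digit of accuracy is of order
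\[
M+\frac{\kappa\nu}{(1-\lambda)^2}+\kappa\sqrt{\frac Mn}+\frac{\kappa(M\nu^2)^{1/3}}{1-\lambda},
\]
and that the last two terms disappear when the components are convex. The previous bound is quadratic in $\kappa$, at least cubic in $\nu$, and grows with the ratio of the local data sizes. We also construct problems on which no constant stepsize improves our rate. The fourth term comes from a nonlinear instability that couples the gradient tables with the network. As a consequence, we identify the exact regime in which the rate is independent of the network.
\end{abstract}

\section{Introduction}
Suppose that $n$ nodes, linked by a directed graph, cooperate to solve
\[
\mb P:\qquad \min_{\mb z\in\R^p}F(\mb z):=\frac1n\sum_{i=1}^nf_i(\mb z),\qquad f_i(\mb z):=\frac1{m_i}\sum_{j=1}^{m_i}f_{i,j}(\mb z),
\]
where only node $i$ has access to the components $f_{i,j}$. The method \PS~\cite{pushsaga} solves this problem with one component gradient per node and one exchange with the neighbors in each iteration. Let the $f_{i,j}$ be $L$-smooth, not necessarily convex, and let the $f_i$ be $\mu$-strongly convex. Theorem~1 of~\cite{pushsaga} states that accuracy $\epsilon$ is reached after
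\begin{equation}\label{old}
\mc O\Big(\max\Big\{M,\ \frac Mm\frac{\kappa^2\psi}{(1-\lambda)^2}\Big\}\log\frac1\epsilon\Big)
\end{equation}
iterations. Here $M:=\max_im_i$, $m:=\min_im_i$, $\kappa:=L/\mu$, $1-\lambda$ is the spectral gap, and $\psi\ge1$ measures how unbalanced the weights are.

This paper replaces~\eqref{old} by the true worst-case complexity of the same algorithm.

\subsection{Related Work}
\PS~is built from the SAGA estimator~\cite{saga}, push-sum~\cite{kempe}, and the gradient tracking of Push-DIGing/ADD-OPT~\cite{diging,addopt}. For doubly stochastic weights it becomes GT-SAGA, for which~\cite{gtvr} proves~\eqref{old} with $\psi=1$. The later variance-reduced methods for unbalanced graphs that we know of keep the factor $\kappa^2$. The bound for Push-LSVRG-UP~\cite{lsvrg} contains $\kappa^2\psi(1-\lambda)^{-2}$. The bound for AB-SAGA~\cite{absaga}, which communicates several times per iteration and does not need convex $f_i$, contains $\kappa^2M/m$.

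More is known for doubly stochastic weights. A variant of GT-SAGA is analyzed in~\cite{gtsagapl} under the Polyak--\L{}ojasiewicz condition; the bound includes the terms $M^{2/3}\kappa^{4/3}n^{-1/3}$ and $\lambda^2n\kappa(1-\lambda)^{-3}$. Over undirected graphs, other algorithms have linear or square-root dependence on $\kappa$~\cite{pmgt,lilinfang,adfs,liulow}. Over directed graphs, acceleration with full local gradients is obtained in~\cite{apd}.

Several papers address tightness. Liang et al.~\cite{liang} prove lower bounds for non-convex stochastic problems in terms of the spectral gap and the skewness of the Perron vector. Tian et al.~\cite{tian} compute worst-case rates of deterministic gradient tracking. Alghunaim et al.~\cite{alghunaim} show that the cubic network factor in the noise term of stochastic gradient tracking is sharp. These results do not cover variance reduction, where the size of the noise depends on the trajectory.

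Our upper bound borrows four ideas: exponentially weighted small-gain estimates~\cite{diging}; unrolling the tracking recursion~\cite{koloskova,alghunaim}; treating the average local gradient as an inexact gradient of $F$~\cite{jakovetic}; and using the convexity of $F$ at a stored point, which underlies Allen-Zhu's analysis of centralized SVRG with non-convex components~\cite{katyushax}. Stepsizes proportional to the smallest Perron weight appear for gradient-push in~\cite{choi}.

\subsection{Main Contributions}
Let $\bpi$ be the Perron vector of the weight matrix, normalized to sum to one, and let $\ul\pi$ and $\ol\pi$ be its smallest and largest entries. Put $\nu:=1/(n\ul\pi)$ and $h:=\ol\pi/\ul\pi$, so that $1\le\nu\le h$. Define
\begin{equation}\label{Gamma}
\mc N:=M+\kappa\Gamma,\qquad
\Gamma:=\begin{cases}
\dfrac{\nu}{(1-\lambda)^2}+\sqrt{\dfrac Mn}+\dfrac{(M\nu^2)^{1/3}}{1-\lambda}&\text{for general components},\\[3mm]
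\dfrac{\nu}{(1-\lambda)^2}&\text{for convex components}.
\end{cases}
\end{equation}
We write $\mb z_i^k$ for the iterate of node $i$ and $\mb z^*$ for the minimizer of $F$.

\begin{theorem}\label{upper}
Let each $f_{i,j}$ be $L$-smooth, each $f_i$ convex, and $F$ $\mu$-strongly convex, and let the weights satisfy Assumption~\ref{A1}. There is an absolute constant $c_0>0$ such that, for $0<\alpha\le\ol\alpha:=c_0/(L\Gamma)$, \PS~satisfies
\[
\frac1n\sum_{i=1}^n\E\|\mb z_i^k-\mb z^*\|^2\le\omega\gamma^k,\qquad\gamma:=1-\min\Big\{\frac{\alpha\mu}2,\frac1{4M}\Big\},
\]
with $\omega<\infty$ independent of $k$. For $\alpha=\ol\alpha$, accuracy $\epsilon$ thus takes $\mc O(\mc N\log\frac\omega\epsilon)$ component gradients per node. If $\nu$ is replaced by $h$ in~\eqref{Gamma}, then for $\alpha=\ol\alpha$ one can take
\[
\omega=\mc O(\mc N^2)\cdot\frac1n\sum_{i=1}^n\big(\|\mb z_i^0-\mb z^*\|^2+L^{-2}\|\nabla f_i(\mb z^*)\|^2\big).
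\]
\end{theorem}

A bound of the form $\omega\gamma^k$ can hold only if $\gamma$ is at least
\[
\rho(\alpha):=\limsup_{k\to\infty}\Big(\frac1n\sum_{i=1}^n\E\|\mb z_i^k-\mb z^*\|^2\Big)^{1/k}.
\]
The next theorem therefore shows that the rate in Theorem~\ref{upper} is optimal up to an absolute factor in $1-\gamma$.

\begin{theorem}\label{lower}
Let $n\ge4$, $M\ge1$, $L\ge32\mu>0$, $\lambda\in[0,1)$, and $\nu\ge1$ be given. For each case of~\eqref{Gamma}, there are a weight matrix with these parameters and $h\le2\nu$, an instance of Problem~$\mb P$, and an initial point such that
\[
\rho(\alpha)\ge1-\frac C{\mc N}\qquad\text{for every }\alpha>0.
\]
The instance has $p\le5$, $m_i=M$, $L$-smooth $f_{i,j}$, and $\mu$-strongly convex $f_i$. One can take $C=2\cdot10^5$ for general components and $C=3$ for convex components.
\end{theorem}

These theorems have the following consequences.

\textbf{(1) Linear dependence on the condition number.} The factor $\kappa^2$ in~\eqref{old} becomes $\kappa$, and the stepsize $\ol\alpha$ does not involve $\mu$. The assumptions are also weaker, since only $F$ has to be strongly convex.

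\textbf{(2) Directivity and data imbalance.} The ratio $M/m$ disappears. The constant in~\eqref{old} satisfies $\psi\ge\nu h^2\ge\nu^3$ (see Section~\ref{sec_conv}), whereas the true dependence is at most linear in $\nu$. This matters because $\nu$ can be exponential in $n$~\cite{liang}.

\textbf{(3) A necessary mixed term.} The complexity is not the sum of a network cost and a sampling cost. For example, when $\nu=1$, $\lambda=\frac12$, and $\kappa=n=M$, the mixed term $\kappa(M\nu^2)^{1/3}/(1-\lambda)$ has order $M^{4/3}$ and all the others have order $M$. To our knowledge, neither this term nor the instability behind it has been identified before.

\textbf{(4) The exact big-data regime.} The worst-case complexity is $\mc O(M\log\frac1\epsilon)$, independently of the network, if and only if
\[
M=\Omega\Big(\frac{\kappa\nu}{(1-\lambda)^2}+\frac{\kappa^2}n+\frac{\kappa^{3/2}\nu}{(1-\lambda)^{3/2}}\Big).
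\]
Only the first term is needed for convex components. The sufficient condition in~\cite{pushsaga} is $M\approx m\gg\kappa^2\psi(1-\lambda)^{-2}$.

\textbf{(5) Several rounds per iteration.} With $\lceil(1-\lambda)^{-1}\log(2h\sqrt n)\rceil$ communication rounds per iteration, a simple variant needs $\mc O((M+\kappa+\kappa\sqrt{M/n})\log\frac1\epsilon)$ gradients per node (Corollary~\ref{multi}). For convex $f_i$, this improves on the gradient complexity of AB-SAGA~\cite{absaga}.

Theorem~\ref{lower} concerns \PS~on the worst network with the given parameters. It does not rule out faster convergence on particular graphs or for other algorithms.

Section~\ref{sec_alg} explains the four terms and recalls the algorithm. Section~\ref{sec_conv} proves Theorem~\ref{upper}, and Section~\ref{sec_low} gives the examples that prove Theorem~\ref{lower}. The longer computations are in the appendices.

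\section{Motivation and Algorithm Development}\label{sec_alg}
Throughout the paper we abbreviate
\[
\delta:=1-\lambda,\qquad\chi:=\nu/\delta^2,\qquad\eta:=\nu/\delta^{3/2}.
\]
Then $1\le\eta\le\chi$, and for general components $\Gamma=\chi+\sqrt{M/n}+(M\eta^2)^{1/3}$.

We begin with an informal account, which the proofs do not use. A gradient table is renewed in about $M$ iterations, and the flattest direction of $F$ relaxes in about $1/(\alpha\mu)$ iterations. The question is thus how large $\alpha$ can be.

The network turns local gradients into disagreement between the nodes. Its gain is about $\alpha\chi$ for a coherent input and about $\alpha\eta$ for uncorrelated noise. Coherent inputs lead to the restriction $\alpha L\chi\lesssim1$.

Now let $\Delta$ be the current gap in function value. Since $F$ is convex, the squared distance traveled in $M$ iterations is at most about $\alpha M\Delta$. The variance of the SAGA estimator is then $\sigma^2\approx\alpha L^2M\Delta$. This noise returns to $\Delta$ by two routes. It perturbs the network average, which costs $\alpha\sigma^2/n$ and requires $\alpha^2L^2M/n\lesssim1$. It also creates a squared disagreement $\alpha^2\eta^2\sigma^2$, which a non-quadratic cost converts into a bias that does not average out over the nodes. This costs $L\alpha^2\eta^2\sigma^2$ and requires $\alpha^3L^3M\eta^2\lesssim1$.

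\subsection{Algorithm Description: \PS}
Algorithm~\ref{algo} is the method of~\cite{pushsaga} with weights $B=\{b_{ir}\}$. We add an index $s_i^0$ at time zero, which has no effect on the iterates. Node $i$ stores the gradients $\nabla f_{i,j}(\mb v_{i,j}^k)$, so each iteration evaluates one new gradient.

\begin{algorithm}[H]
\caption{\PS~at node $i$}\label{algo}
\begin{algorithmic}[1]
\Require $\mb x_i^0=\mb z_i^0\in\R^p$, $y_i^0=1$, $\mb v_{i,j}^0=\mb z_i^0$ for all $j$, $\mb w_i^{-1}=\mb g_i^{-1}=\mb 0$, $\alpha>0$
\For{$k=0,1,2,\dots$}
\State Draw $s=s_i^k$ uniformly from $\{1,\dots,m_i\}$, independently of all other draws
\State $\mb g_i^k\gets\nabla f_{i,s}(\mb z_i^k)-\nabla f_{i,s}(\mb v_{i,s}^k)+\frac1{m_i}\sum_j\nabla f_{i,j}(\mb v_{i,j}^k)$
\State $\mb v_{i,s}^{k+1}\gets\mb z_i^k$, and $\mb v_{i,j}^{k+1}\gets\mb v_{i,j}^k$ for $j\ne s$
\State $\mb w_i^k\gets\sum_rb_{ir}\mb w_r^{k-1}+\mb g_i^k-\mb g_i^{k-1}$
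\State $\mb x_i^{k+1}\gets\sum_rb_{ir}\mb x_r^k-\alpha\mb w_i^k$,\quad $y_i^{k+1}\gets\sum_rb_{ir}y_r^k$,\quad $\mb z_i^{k+1}\gets\mb x_i^{k+1}/y_i^{k+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence of Push-SAGA}\label{sec_conv}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For an $n\times n$ matrix $X$, let $\|X\|_{\bpi}:=\|\Pi^{-1/2}X\Pi^{1/2}\|$, where $\Pi:=\mathrm{diag}(\bpi)$.

\begin{assump}[Weights]\label{A1}
The matrix $B$ is nonnegative, primitive, and column stochastic, with $B\bpi=\bpi$ and $\one^\top\bpi=1$. With $B^\infty:=\bpi\one^\top$, we have $\lambda:=\|B-B^\infty\|_{\bpi}<1$.
\end{assump}

\begin{assump}[Costs]\label{A2}
Each $f_{i,j}$ is $L$-smooth, each $f_i$ is convex, and $F$ is $\mu$-strongly convex.
\end{assump}

The number $\lambda$ is the one in~\eqref{old}. Since $I-B^\infty$ is an orthogonal projection in the weighted geometry, $\|B^k-B^\infty\|_{\bpi}\le\lambda^k$ for all $k\ge0$, with $0^0=1$.

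Let $\mb y^k=B^k\one$, $Y_k:=\mathrm{diag}(\mb y^k)$, and $\nu_k:=\max_i\sqrt{\pi_i/\ul\pi}\,/y_i^k$. We have $\mb y^k\to n\bpi$ and $\mb y^k\ge B^k\bpi/\ol\pi=\bpi/\ol\pi$. Therefore
\begin{equation}\label{nuk}
\|Y_k^{-1}X\|\le\nu_k\|X\|_{\bpi},\qquad\nu_k\le h,\qquad\nu_k\to\nu.
\end{equation}
By its definition in~\cite{pushsaga}, $\psi\ge h\sup_k\|Y_k\|\sup_k\|Y_k^{-1}\|^2$. Hence $\psi\ge h\cdot n\ol\pi\cdot\nu^2=\nu h^2$, as claimed in the introduction.

\subsection{Auxiliary Results}
We stack local vectors as the rows of $n\times p$ arrays $\mb x^k,\mb z^k,\mb g^k,\mb w^k$. The array $\nabla\mb f(\mb z^k)$ has rows $\nabla f_i(\mb z_i^k)$, and $\mb g^*$ has rows $\nabla f_i(\mb z^*)$. For an array $\mb a$, put
\[
\ol{\mb a}:=\frac1n\sum_i\mb a_i,\qquad|\mb a|_1:=\frac1n\sum_i\|\mb a_i\|,\qquad|\mb a|_2^2:=\frac1n\sum_i\|\mb a_i\|^2.
\]
A vector subtracted from an array is subtracted from each row.

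Let $\mc F^k$ be generated by the indices drawn before time $k$, and let $\E_k:=\E[\,\cdot\,|\mc F^k]$. The variables $\mb x^k$, $\mb z^k$, and $\mb v_{i,j}^k$ are $\mc F^k$-measurable. Given $\mc F^k$, the rows of $\bxi^k:=\mb g^k-\nabla\mb f(\mb z^k)$ are independent and have mean zero.

We first eliminate the tracker. Put $H_1:=I$, $t_1:=1$, and, for $j\ge2$,
\[
H_j:=jB^{j-1}-(j-1)B^{j-2},\qquad t_j:=j\lambda^{j-1}+(j-1)\lambda^{j-2}.
\]
Then $\|H_j-B^\infty\|_{\bpi}\le t_j$, $\lambda^k\le t_j$ for $j\le k$, and
\begin{equation}\label{gen}
\sum_{j\ge1}t_jx^{-j}=\frac{1+x}{(x-\lambda)^2}\quad(x>\lambda);\qquad\text{in particular, }\sum_{j\ge1}t_j=\frac2{\delta^2}.
\end{equation}

\begin{lem}\label{unroll}
We have $\ol{\mb x}^{k+1}=\ol{\mb x}^k-\alpha\ol{\mb g}^k$ and
\begin{align}
\mb x^k&=B^k\mb x^0-\alpha\sum_{j=1}^kH_j\mb g^{k-j},\label{xk}\\
\mb z^k-\ol{\mb x}^k&=Y_k^{-1}B^k(\mb x^0-\ol{\mb x}^0)-\alpha\sum_{j=1}^kY_k^{-1}H_{k,j}\,\mb g^{k-j},\label{zk}
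\end{align}
where $H_{k,j}:=(H_j-B^\infty)-(B^k-B^\infty)\frac1n\one\one^\top$. Moreover, $\|Y_k^{-1}H_{k,j}\|\le2\nu_kt_j$ for $j\le k$.
\end{lem}
\begin{proof}
The tracker equals $\mb w^t=\sum_{s\le t}B^{t-s}(\mb g^s-\mb g^{s-1})$. Hence $\ol{\mb w}^t=\ol{\mb g}^t$, and
\[
\mb x^k=B^k\mb x^0-\alpha\sum_{s=0}^{k-1}(k-s)B^{k-1-s}(\mb g^s-\mb g^{s-1}),
\]
which is~\eqref{xk}. Subtracting $\frac1n\mb y^k\one^\top\mb x^k$ and multiplying by $Y_k^{-1}$ gives~\eqref{zk}, because $\one^\top H_j=\one^\top$ and $H_{k,j}=H_j-\frac1n\mb y^k\one^\top$. By~\eqref{nuk}, $\|Y_k^{-1}H_{k,j}\|\le\nu_k(t_j+\lambda^k)\le2\nu_kt_j$.
\end{proof}

Fix a horizon $K$ and take $\gamma$ from Theorem~\ref{upper}. For a nonnegative random sequence $a^k$, write
\[
[a]:=\sum_{k=0}^K\gamma^{-k}\,\E a^k.
\]
The sums we use are finite, since each iterate takes finitely many values. Define
\begin{gather*}
e^k:=|\mb z^k-\ol{\mb x}^k|_2^2,\qquad\Delta^k:=F(\ol{\mb x}^k)-F(\mb z^*),\qquad R:=|\mb z^0-\mb z^*|_2^2,\\
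\sE:=[\Delta]+L[e],\qquad\sS:=\big[\,|\bxi|_2^2\,\big].
\end{gather*}
The next three lemmas hold under Assumptions~\ref{A1} and~\ref{A2} for $\alpha L\le\delta/2$. They are proved in Appendix~\ref{appA}.

\begin{lem}[Agreement]\label{agree}
Let $k_0$ be such that $\nu_k\le2\nu$ for $k\ge k_0$. Then
\[
[e]\le I_0+2^{12}\alpha^2\big(\chi^2L\sE+\eta^2\sS\big),
\]
where $I_0:=\sum_{k<k_0}\gamma^{-k}\E e^k+32\nu^2R/\delta+256\alpha^2\eta^2|\mb g^*|_2^2$.
\end{lem}

\begin{lem}[Optimality gap]\label{gap}
We have $[\Delta]\le R/\alpha+L[e]+4\alpha L\sE+\alpha\sS/n$.
\end{lem}

\begin{lem}[Variance]\label{var}
If $\alpha^2L^2M/n\le1/64$, then
\[
\sS\le400L(1+\alpha LM)(\sE+MLR).
\]
If all the components are convex, then $\sS\le24L(\sE+MLR)$ without this restriction.
\end{lem}

\subsection{Proof of Theorem~\ref{upper}}
Let $c_0\le1/8$ and put $a:=\alpha L$. The three lemmas apply, and $k_0$ exists by~\eqref{nuk}. Lemmas~\ref{agree} and~\ref{gap} give
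\begin{equation}\label{loop}
\sE\le\frac R\alpha+2LI_0+\big(4a+2^{13}a^2\chi^2\big)\sE+\Big(\frac an+2^{13}a^2\eta^2\Big)\frac\sS L.
\end{equation}
In both cases of~\eqref{Gamma}, $a\le a\eta\le a\chi\le c_0$. For general components we also have $a^2M/n\le c_0^2$ and $a^3M\eta^2\le c_0^3$, so that
\[
\Big(\frac an+2^{13}a^2\eta^2\Big)(1+aM)\le c_0+c_0^2+2^{13}(c_0^2+c_0^3).
\]
Insert the appropriate bound of Lemma~\ref{var} in~\eqref{loop}. If $c_0$ is a small enough absolute constant, the last two terms of~\eqref{loop} add up to at most $\frac12(\sE+MLR)$. Thus
\[
\sE\le2R/\alpha+4LI_0+MLR,
\]
and the right side does not depend on $K$. By strong convexity,
\[
|\mb z^K-\mb z^*|_2^2\le2\|\ol{\mb x}^K-\mb z^*\|^2+2e^K\le\frac4\mu(\Delta^K+Le^K).
\]
Taking expectations proves the first claim, with $\omega:=\frac4\mu(2R/\alpha+4LI_0+MLR)$. For $\alpha=\ol\alpha$, we have $(1-\gamma)^{-1}=\max\{2\kappa\Gamma/c_0,4M\}=\mc O(\mc N)$.

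The argument uses $\nu$ only through $\nu\ge1$ and $\nu_k\le2\nu$ for $k\ge k_0$. With $h$ in place of $\nu$, we can take $k_0=0$ by~\eqref{nuk}. For $\alpha=\ol\alpha$, this gives
\[
\omega=\mc O\big(\kappa(\Gamma+\chi^2+M)R+\kappa L^{-2}|\mb g^*|_2^2\big),
\]
which implies the last claim.\hfill$\square$

\subsection{Several Communication Rounds per Iteration}
The network terms can be removed by mixing repeatedly after the descent step.

\begin{cor}\label{multi}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $A:=B^N$ with $N:=\lceil\delta^{-1}\log(2h\sqrt n)\rceil$. Run Algorithm~\ref{algo} with the weights $A$ and with the update $\mb x^{k+1}=A(\mb x^k-\alpha\mb w^k)$. Then the bound $\omega\gamma^k$ of Theorem~\ref{upper} holds for $\alpha\le c_0/(L\Gamma)$, where $\Gamma=1+\sqrt{M/n}$ for general components and $\Gamma=1$ for convex components.
\end{cor}
\begin{proof}
The matrix $A$ has Perron vector $\bpi$, and $\lambda_A:=\|A-B^\infty\|_{\bpi}\le1/(2h\sqrt n)$. Define $H_j$ and $t_j$ from $A$. The new update replaces $H_j$ by $AH_j$ in Lemma~\ref{unroll}, so that
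\[
\|Y_k^{-1}H_{k,j}\|\le h(\lambda_At_j+\lambda_A^k)\le2h\lambda_At_j\le t_j/\sqrt n.
\]
Use this in place of the bound $4\nu t_j$ in the proof of Lemma~\ref{agree}. Since $1-\lambda_A\ge1/2$, that lemma holds with $\chi$ and $\eta$ replaced by $n^{-1/2}$, and with a finite $I_0$ independent of $K$. Lemmas~\ref{gap} and~\ref{var} are unchanged. Finally, $a\le c_0$, and for general components $a^2M/n\le c_0^2$ and $a^3M/n\le c_0^3$. These are the inequalities needed to conclude from~\eqref{loop}.
\end{proof}

\section{Worst-Case Examples}\label{sec_low}
We now construct the instances of Theorem~\ref{lower}. They consist of one network and up to four small problems.

\subsection{The Network}
Call the first $n_0:=2\lfloor n/4\rfloor$ nodes \emph{light}, so that $2/7\le n_0/n\le1/2$. Group them in pairs $\{1,2\},\{3,4\},\dots$, and write $i'$ for the partner of $i$. Let $P$ be the permutation matrix that swaps partners and fixes the other nodes. Put $\pi_i:=1/(n\nu)$ at the light nodes, and divide the remaining mass equally among the others, where then $1\le n\pi_i\le2$. Define
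\[
B:=\lambda P+\delta\bpi\one^\top.
\]
This matrix is positive and column stochastic, $B\bpi=\bpi$, and $B^k-B^\infty=\lambda^kP^k(I-B^\infty)$. Since $P$ commutes with $\Pi$, we have $\|B-B^\infty\|_{\bpi}=\lambda$. The parameters are thus as prescribed, and $h\le2\nu$. Also,
\[
\mb y^k=\lambda^k\one+(1-\lambda^k)n\bpi,\qquad\text{so that}\quad1/\nu\le y_i^k\le2.
\]

We record three facts, each valid for every scalar coordinate of the iterates. First, $\ol x^k=\frac1n\sum_iy_i^kz_i^k$ and $\sum_iy_i^k=n$. Hence
\begin{equation}\label{P1}
|\ol x^k-c|\le2|\mb z^k-c|_1\qquad\text{for every }c\in\R.
\end{equation}
Second, the $\ell_1$ operator norm of $B^k-B^\infty$ is at most $2\lambda^k$, so that of $H_{k,j}$ is at most $4t_j$. If all nodes start at the same point,~\eqref{zk} gives
\begin{equation}\label{P2}
|\mb z^k-\ol x^k|_1\le4\alpha\nu\sum_{j=1}^kt_j|\mb g^{k-j}|_1.
\end{equation}
By linearity,~\eqref{P2} also holds with every variable replaced by its expectation. Third, the difference of the unit vectors of two partners is a left eigenvector of $B$ with eigenvalue $-\lambda$. For a light node $i$,~\eqref{xk} therefore gives
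\begin{equation}\label{P3}
y_i^k(z_i^k-z_{i'}^k)=(-\lambda)^k(z_i^0-z_{i'}^0)+\alpha\sum_{j=1}^k(-1)^jt_j\big(g_i^{k-j}-g_{i'}^{k-j}\big).
\end{equation}

The lemmas below refer to this network, with $m_i=M$ and $\kappa\ge32$. In each of them the minimizer is the origin.

\subsection{Convex Components}
\begin{lem}\label{LA}
Let $f_{i,j}(z)=\frac L2z^2$, $z_1^0=1$, and $z_i^0=0$ for $i\ne1$. If $\rho(\alpha)<1$, then $\alpha L\chi\le1/2$.
\end{lem}
\begin{proof}
Put $a_k:=(-1)^ky_1^k\,\E(z_1^k-z_2^k)$. Since $\E\mb g^k=L\E\mb z^k$, identity~\eqref{P3} becomes
\[
a_k=\lambda^k+\alpha L\sum_{j=1}^kt_j\,a_{k-j}/y_1^{k-j}.
\]
Hence every $a_k$ is positive. The sequence is summable because $\rho(\alpha)<1$, and $y_1^k$ is nonincreasing with limit $1/\nu$. Summing over $k\ge k_1$ and using~\eqref{gen}, we get
\[
\sum_{k\ge k_1}a_k\ge\frac{2\alpha L}{\delta^2y_1^{k_1}}\sum_{k\ge k_1}a_k.
\]
Cancel the sum and let $k_1\to\infty$.
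\end{proof}

\begin{lem}\label{LB}
Let $f_{i,j}(z)=\frac\mu2z^2$ and $z_i^0=1$ for all $i$. If $\alpha L\chi\le1/2$, then $\rho(\alpha)\ge1-\min\{4\alpha\mu,1/M\}$.
\end{lem}
\begin{proof}
Put $a_k:=\E\ol x^k$ and $\gamma_0:=1-2\alpha\mu\ge1-\delta/2$. We show by induction that $|\E\mb z^k-a_k|_1\le a_k$. This is clear for $k=0$. If it holds for all $t<k$, then $|\E\mb g^t|_1\le2\mu a_t$ and $a_{t+1}\ge\gamma_0a_t$ for these $t$. By~\eqref{P2} and~\eqref{gen},
\[
|\E\mb z^k-a_k|_1\le8\alpha\mu\nu\,a_k\sum_{j\ge1}t_j\gamma_0^{-j}\le64\alpha\mu\chi\,a_k\le\frac{32}\kappa a_k\le a_k.
\]
Thus $a_k\ge\gamma_0^k$ for all $k$, and~\eqref{P1} gives $\rho(\alpha)\ge\gamma_0^2\ge1-4\alpha\mu$.

It remains to show that $\rho(\alpha)\ge1-1/M$ when $M\ge2$. Consider the event that node~$1$ avoids index $1$ at times $0,\dots,k-2$ and draws index $2$ at time $k-1$. Its probability is $p_k:=(1-1/M)^{k-1}/M$. On this event $v_{1,1}^k=1$ and $v_{1,2}^k=z_1^{k-1}$, so the conditional variance of $g_1^k$ is at least $\frac{\mu^2}{2M}(1-z_1^{k-1})^2$. Consequently,
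\[
\E(\ol x^{k+1})^2\ge\frac{\alpha^2\mu^2}{2Mn^2}\Big(\frac{p_k}2-\E(z_1^{k-1})^2\Big).
\]
In view of~\eqref{P1}, this is impossible for large $k$ if $\rho(\alpha)<1-1/M$.
\end{proof}

\subsection{Non-convex Components}
For $M\ge2$, fix $\sigma_1,\dots,\sigma_M\in\{-1,0,1\}$ with sum zero and with at most one zero entry. Then $\varrho:=\frac1M\sum_j\sigma_j^2\ge2/3$.

\begin{lem}\label{LC}
Let $M\ge2$, $\wt\mu:=L/\sqrt{Mn}\ge\mu$, $f_{i,j}(z)=\frac12(\wt\mu+\sigma_jL/2)z^2$, and $z_i^0=-1$ for all $i$. If $\rho(\alpha)<1$, then $\alpha L\sqrt{M/n}\le280$.
\end{lem}

The last example produces the mixed term. Put $\ell:=L/8$ and $\theta:=(\eta/M)^{1/3}$, and note that
\begin{equation}\label{theta}
(M\eta^2)^{1/3}=M\theta^2=\eta/\theta.
\end{equation}
For $(u,q)\in\R^2$, define
\begin{equation}\label{hard}
\begin{aligned}
f_{i,j}(u,q)&:=\varphi(u,q)+\sigma_j\ell uq,\\
\varphi(u,q)&:=\frac\mu2(u^2+q^2)+\frac\ell2(q-\theta u)_+^2+\frac\ell2(-q-\theta u)_+^2.
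\end{aligned}
\end{equation}
The local cost $f_i=\varphi$ is $\mu$-strongly convex. For $\theta\le1$, each $f_{i,j}$ is smooth with constant $\mu+5\ell\le L$. Through the bilinear term, any motion of $u$ creates sampling noise in $q$. Through $\varphi$, a fluctuation of $q$ of either sign pushes $u$ in the positive direction.

\begin{lem}\label{LD}
Suppose that $\theta\le10^{-4}$, $\kappa\theta^2\ge8$, and $\alpha L\chi\le1/2$. Use the costs~\eqref{hard} and start every node at $(-1,0)$. If $\rho(\alpha)<1$, then $\alpha L(M\eta^2)^{1/3}\le48000$.
\end{lem}

Lemmas~\ref{LC} and~\ref{LD} are proved in Appendix~\ref{appB}.

\subsection{Proof of Theorem~\ref{lower}}
Add the costs of Lemmas~\ref{LA} and~\ref{LB}, placed on separate coordinates. For general components, also add on further coordinates the cost of Lemma~\ref{LC} if $M\ge2$ and $\kappa\ge\sqrt{Mn}$, and the cost of Lemma~\ref{LD} if $\theta\le10^{-4}$ and $\kappa\theta^2\ge8$. The resulting instance has the required properties and does not depend on $\alpha$. The algorithm acts on each block separately, so $\rho(\alpha)$ is at least the rate of each block.

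There is nothing to prove if $\rho(\alpha)\ge1$. Otherwise, put $\tau:=1/(1-\rho(\alpha))$. Lemmas~\ref{LA} and~\ref{LB} give
\[
M\le\tau,\qquad\frac1{\alpha\mu}\le4\tau,\qquad\kappa\chi\le\frac1{2\alpha\mu}\le2\tau.
\]
This proves $\mc N\le3\tau$ for convex components.

If the block of Lemma~\ref{LC} is present, then $\kappa\sqrt{M/n}\le280/(\alpha\mu)\le1120\tau$. If it is absent, then $\kappa\sqrt{M/n}\le\max\{\kappa,M\}\le2\tau$.

If the block of Lemma~\ref{LD} is present, then $\kappa(M\eta^2)^{1/3}\le192000\tau$. If it is absent, then~\eqref{theta} gives $\kappa(M\eta^2)^{1/3}\le\max\{10^4\kappa\eta,8M\}\le2\cdot10^4\tau$.

Adding the four bounds yields $\mc N\le2\cdot10^5\tau$.\hfill$\square$

\appendices
\section{Proofs of Lemmas~\ref{agree}--\ref{var}: The Weighted Inequalities}\label{appA}
Every convex $L$-smooth function $f$ satisfies~\cite[Theorem 2.1.5]{nesterov}
\begin{equation}\label{coco}
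\|\nabla f(\mb a)-\nabla f(\mb z^*)\|^2\le2L\big(f(\mb a)-f(\mb z^*)-\langle\nabla f(\mb z^*),\mb a-\mb z^*\rangle\big).
\end{equation}
Let $\mb d^k:=\nabla\mb f(\mb z^k)-\mb g^*$. Insert $\nabla f_i(\ol{\mb x}^k)$ in the $i$-th row, apply~\eqref{coco}, and average over $i$. The linear terms cancel because $\nabla F(\mb z^*)=\mb 0$, and we obtain $|\mb d^k|_2^2\le2L^2e^k+4L\Delta^k$. Also, $\E_k\|\ol{\mb g}^k\|^2=\|\ol{\mb d}^k\|^2+\frac1n\E_k|\bxi^k|_2^2$. Hence
\begin{equation}\label{dG}
\big[\,|\mb d|_2^2\,\big]\le4L\sE,\qquad\big[\,\|\ol{\mb g}\|^2\,\big]\le4L\sE+\sS/n.
\end{equation}

\textbf{Step 1: Agreement (Lemma~\ref{agree}).}
Since $\gamma\ge1-\delta/4$, the number $\lambda_\gamma:=\lambda/\sqrt\gamma$ is at most $1-3\delta/4$. From $j\lambda_\gamma^{j-1}\le1/(1-\lambda_\gamma)$ and $1/\gamma\le4/3$, we get $t_j\gamma^{-j/2}\le4/\delta$. Together with~\eqref{gen}, this gives
\begin{equation}\label{sums}
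\sum_{j\ge1}t_j\gamma^{-j/2}\le\frac4{\delta^2},\qquad\sum_{j\ge1}t_j^2\gamma^{-j}\le\frac{16}{\delta^3},\qquad\sum_{k\ge0}\lambda^{2k}\gamma^{-k}\le\frac2\delta.
\end{equation}
Substitute $\mb g^t=\mb g^*+\mb d^t+\bxi^t$ in~\eqref{zk}. Since $\one^\top\mb g^*=0$, the constant part telescopes:
\[
\sum_{j=1}^kH_{k,j}\mb g^*=k(B^{k-1}-B^\infty)\mb g^*.
\]
The noise terms at different times are orthogonal in $L^2$. For $k\ge k_0$, we have $\|Y_k^{-1}H_{k,j}\|\le4\nu t_j$. With $t_0:=0$ and $e^0\le R$, it follows for these $k$ that
\begin{align*}
\E e^k\le{}&16\nu^2\lambda^{2k}R+16\alpha^2\nu^2t_k^2|\mb g^*|_2^2\\
&+64\alpha^2\nu^2\,\E\Big(\sum_{j=1}^kt_j|\mb d^{k-j}|_2\Big)^2+64\alpha^2\nu^2\sum_{j=1}^kt_j^2\,\E|\bxi^{k-j}|_2^2.
\end{align*}
By the Cauchy--Schwarz inequality and~\eqref{sums},
\[
\gamma^{-k}\Big(\sum_{j=1}^kt_j|\mb d^{k-j}|_2\Big)^2\le\frac4{\delta^2}\sum_{j=1}^kt_j\gamma^{-j/2}\,\gamma^{-(k-j)}|\mb d^{k-j}|_2^2.
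\]
Multiply the bound on $\E e^k$ by $\gamma^{-k}$, sum over $k_0\le k\le K$, and add the terms $k<k_0$. The result is
\[
[e]\le I_0+2^{10}\alpha^2\big(\chi^2\big[\,|\mb d|_2^2\,\big]+\eta^2\sS\big),
\]
and~\eqref{dG} completes the proof.

\textbf{Step 2: Optimality gap (Lemma~\ref{gap}).}
For any $\mb a\in\R^p$, smoothness and convexity of $f_i$ give
\[
\langle\nabla f_i(\mb z_i^k),\ol{\mb x}^k-\mb a\rangle\ge f_i(\ol{\mb x}^k)-f_i(\mb a)-\tfrac L2\|\mb z_i^k-\ol{\mb x}^k\|^2.
\]
Therefore, for every $\mc F^k$-measurable $\mb a$,
\begin{equation}\label{desc}
\E_k\|\ol{\mb x}^{k+1}-\mb a\|^2\le\|\ol{\mb x}^k-\mb a\|^2-2\alpha\big(F(\ol{\mb x}^k)-F(\mb a)\big)+\alpha Le^k+\alpha^2\E_k\|\ol{\mb g}^k\|^2.
\end{equation}
Take $\mb a=\mb z^*$. Strong convexity gives $\|\ol{\mb x}^k-\mb z^*\|^2-\alpha\Delta^k\le\gamma\|\ol{\mb x}^k-\mb z^*\|^2$. After multiplication by $\gamma^{-k}$, the expected squared distances telescope, and
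\[
\alpha[\Delta]\le R+\alpha L[e]+\alpha^2\big[\,\|\ol{\mb g}\|^2\,\big].
\]
The lemma follows from~\eqref{dG}.

\textbf{Step 3: Averages over a gradient table.}
Suppose that nonnegative sequences satisfy $\E a^{k+1}\le(1-c)\E a^k+\E b^k$, where $2(1-\gamma)\le c\le1$. Multiplying by $\gamma^{-k}$ and summing over $k<K$ gives $\gamma([a]-\E a^0)\le(1-c)[a]+[b]$. Hence
\begin{equation}\label{rec}
[a]\le\frac2c\big(\E a^0+[b]\big).
\end{equation}
For nonnegative functions $\phi_{i,j}$, put $\phi_i:=\frac1{m_i}\sum_j\phi_{i,j}$ and $T_i^k:=\frac1{m_i}\sum_j\phi_{i,j}(\mb v_{i,j}^k)$. The table update gives
\begin{equation}\label{table}
\E_kT_i^{k+1}=\Big(1-\frac1{m_i}\Big)T_i^k+\frac1{m_i}\phi_i(\mb z_i^k).
\end{equation}
We apply~\eqref{rec} at each node with $c=1/m_i$ and only then average; this is why the ratio $M/m$ does not arise. With $T^k:=\frac1n\sum_iT_i^k$,
\begin{equation}\label{Tsum}
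[T]\le2MT^0+2\Big[\frac1n\sum_i\phi_i(\mb z_i)\Big].
\end{equation}
Since a variance is at most the second moment, we also have
\begin{equation}\label{second}
\E_k\|\bxi_i^k\|^2\le\frac1{m_i}\sum_j\|\nabla f_{i,j}(\mb z_i^k)-\nabla f_{i,j}(\mb v_{i,j}^k)\|^2.
\end{equation}

\textbf{Step 4: Variance for convex components (Lemma~\ref{var}).}
Take $\phi_{i,j}(\mb a):=\|\nabla f_{i,j}(\mb a)-\nabla f_{i,j}(\mb z^*)\|^2$. Then $T^0\le L^2R$. Applying~\eqref{coco} to each component gives $\frac1n\sum_i\phi_i(\mb z_i^k)\le2L^2e^k+4L\Delta^k$. The right side of~\eqref{second} is at most $2\phi_i(\mb z_i^k)+2T_i^k$. By~\eqref{Tsum}, $\sS\le24L\sE+4ML^2R$.

\textbf{Step 5: Variance for general components (Lemma~\ref{var}).}
Now take $\phi_{i,j}:=F-F(\mb z^*)$, so that $T^0\le LR/2$. Smoothness, Young's inequality, and $\|\nabla F(\ol{\mb x}^k)\|^2\le2L\Delta^k$ give
\[
F(\mb z_i^k)-F(\mb z^*)\le2\Delta^k+L\|\mb z_i^k-\ol{\mb x}^k\|^2.
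\]
By~\eqref{Tsum}, $[T]\le MLR+4\sE$.

Define $V_i^k:=\frac1{m_i}\sum_j\|\ol{\mb x}^k-\mb v_{i,j}^k\|^2$ and $V^k:=\frac1n\sum_iV_i^k$. With $s=s_i^k$,
\[
V_i^{k+1}=\frac1{m_i}\sum_j\|\ol{\mb x}^{k+1}-\mb v_{i,j}^k\|^2-\frac1{m_i}\|\ol{\mb x}^{k+1}-\mb v_{i,s}^k\|^2+\frac1{m_i}\|\ol{\mb x}^{k+1}-\mb z_i^k\|^2.
\]
Apply~\eqref{desc} with $\mb a=\mb v_{i,j}^k$ to each term of the sum. For the other two terms, use the pathwise bounds
\begin{align*}
\|\ol{\mb x}^{k+1}-\mb v_{i,s}^k\|^2&\ge\tfrac12\|\ol{\mb x}^k-\mb v_{i,s}^k\|^2-\alpha^2\|\ol{\mb g}^k\|^2,\\
\|\ol{\mb x}^{k+1}-\mb z_i^k\|^2&\le2\|\ol{\mb x}^k-\mb z_i^k\|^2+2\alpha^2\|\ol{\mb g}^k\|^2.
\end{align*}
Dropping the term $-2\alpha\Delta^k$, we obtain
\[
\E_kV_i^{k+1}\le\Big(1-\frac1{2m_i}\Big)V_i^k+2\alpha T_i^k+\alpha Le^k+4\alpha^2\E_k\|\ol{\mb g}^k\|^2+\frac2{m_i}\|\mb z_i^k-\ol{\mb x}^k\|^2.
\]
Apply~\eqref{rec} with $c=1/(2m_i)$ and average over $i$. Using $V^0\le R$, $\alpha L\le1$,~\eqref{dG}, and the bound on $[T]$, we get
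\[
[V]\le4M\big((1+2\alpha LM)R+25\alpha\sE+4\alpha^2\sS/n\big)+8[e].
\]
By~\eqref{second}, $\sS\le2L^2([e]+[V])$. Hence
\[
\sS\le(18+200\alpha LM)L\sE+8ML^2(1+2\alpha LM)R+\frac{32\alpha^2L^2M}n\sS.
\]
The last coefficient is at most $1/2$, and the lemma follows.\hfill$\square$

\section{Proofs of Lemmas~\ref{LC} and~\ref{LD}: Instability Caused by Sampling}\label{appB}
Put $\beta:=1+99/M$. For a scalar random sequence $a^k$, write
\[
\langle a\rangle:=\sum_{k\ge0}\beta^{-k}\,\E a^k.
\]
Both lemmas assume $\rho(\alpha)<1$. The iterates then have bounded second moments, and by~\eqref{table} so do the table entries. All the sums below therefore converge absolutely.

We use three properties of these sums. If $a^0=0$, then $\sum_k\beta^{-k}\E(a^{k+1}-a^k)=(\beta-1)\langle a\rangle$. Delaying a nonnegative sequence does not increase its sum. Finally, if $\phi\ge0$ grows at most quadratically and vanishes at the starting point, then~\eqref{table} gives
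\begin{equation}\label{stale}
\Big\langle\frac1M\sum_j\phi(\mb v_{i,j})\Big\rangle=\frac{\langle\phi(\mb z_i)\rangle}{1+M(\beta-1)}=\frac{\langle\phi(\mb z_i)\rangle}{100}.
\end{equation}

\subsection{Proof of Lemma~\ref{LC}}
If $\alpha\wt\mu<\beta-1$, then $\alpha L\sqrt{M/n}=\alpha\wt\mu M<99$. We may thus assume that $\beta-1\le\alpha\wt\mu$.

Measure displacements from the starting point by $\wt z_i^k:=z_i^k+1$, $\wt v_{i,j}^k:=v_{i,j}^k+1$, and $X^k:=\ol x^k+1$. Put $Z:=\langle|\wt{\mb z}|_2^2\rangle$. We have $X^0=0$, $|X^k|\le2|\wt{\mb z}^k|_2$ by~\eqref{P1}, and
\begin{equation}\label{Xrec}
X^{k+1}=X^k+\alpha\wt\mu\Big(1-\frac1n\sum_i\wt z_i^k\Big)-\alpha\ol\xi^k.
\end{equation}
Taking expectations and summing gives
\[
\alpha\wt\mu\langle1\rangle\le(\beta-1)\langle|X|\rangle+\alpha\wt\mu\langle|\wt{\mb z}|_2\rangle\le3\alpha\wt\mu\langle|\wt{\mb z}|_2\rangle.
\]
Since $\langle|\wt{\mb z}|_2\rangle\le\sqrt{\langle1\rangle Z}$, it follows that $\langle1\rangle\le9Z$ and $\langle|\wt{\mb z}|_2\rangle\le3Z$. In particular, $Z>0$. Squaring~\eqref{Xrec} and summing in the same way gives
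\begin{equation}\label{Cup}
\frac{\alpha^2}n\langle|\bxi|_2^2\rangle\le(\beta-1)\langle X^2\rangle+2\alpha\wt\mu\big\langle|X|(1+|\wt{\mb z}|_2)\big\rangle\le20\alpha\wt\mu Z.
\end{equation}

Up to an $\mc F^k$-measurable term, $g_i^k$ equals $(\wt\mu+\sigma_sL/2)(\wt z_i^k-\wt v_{i,s}^k)$, where $s=s_i^k$. The first factor has variance at least $L^2/6$ and modulus at most $L$. The inequality $\mathrm{Var}(a-b)\ge\frac12\mathrm{Var}(a)-\E b^2$ therefore yields
\[
\E_k(\xi_i^k)^2\ge\frac{L^2}{12}(\wt z_i^k)^2-\frac{L^2}M\sum_j(\wt v_{i,j}^k)^2.
\]
By~\eqref{stale}, $\langle|\bxi|_2^2\rangle\ge(\frac1{12}-\frac1{100})L^2Z\ge L^2Z/14$. Comparing with~\eqref{Cup} gives $\alpha L^2/(n\wt\mu)\le280$, which is the claim.\hfill$\square$

\subsection{Proof of Lemma~\ref{LD}}
Now put $\wt\mu:=\mu+\ell\theta^2$. Since $\kappa\theta^2\ge8$, we have $\ell\theta^2\le\wt\mu\le2\ell\theta^2$. If $\alpha\wt\mu<\beta-1$, then $\alpha LM\theta^2<792$, and the claim follows from~\eqref{theta}. We may thus assume that $\beta-1\le\alpha\wt\mu$.

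Differentiating~\eqref{hard}, and using $(q-\theta u)_++(-q-\theta u)_+\ge|q|-\theta u$, gives
\begin{equation}\label{partials}
-\partial_u\varphi\ge\ell\theta|q|-\wt\mu u,\qquad|\partial_uf_{i,j}|\le3\ell\big(|q|+\theta^2|u|\big),\qquad|\partial_q\varphi|\le3\ell|q|.
\end{equation}
Write $\mb z_i^k=(u_i^k,q_i^k)$ and $\wt u_i^k:=u_i^k+1$. Similarly, let $\wt v_{i,j}^k$ and $X^k$ be one plus the first coordinates of $\mb v_{i,j}^k$ and $\ol{\mb x}^k$. Put
\[
U:=\langle|\wt{\mb u}|_1\rangle,\qquad Q:=\langle|\mb q|_1\rangle,\qquad D:=\lceil\chi\rceil\le2\chi.
\]
We show that $Q/U$ is at most a multiple of $\theta$ and at least a multiple of $\alpha L\eta$.

\textbf{Step 1: Fluctuations of $q$ move $u$.}
The first inequality in~\eqref{partials} gives
\[
\E(X^{k+1}-X^k)\ge\alpha\,\E\big(\ell\theta|\mb q^k|_1+\wt\mu-\wt\mu|\wt{\mb u}^k|_1\big).
\]
By~\eqref{P1}, $(\beta-1)\langle X\rangle\le2\alpha\wt\mu U$. Summing therefore gives $\ell\theta Q+\wt\mu\langle1\rangle\le3\wt\mu U$, and so
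\begin{equation}\label{QU}
Q\le6\theta U,\qquad0<\langle1\rangle\le3U.
\end{equation}

\textbf{Step 2: The first coordinate varies little across the nodes and over $D$ iterations.}
Let $\mb g_u^k$ collect the first coordinates of the $\mb g_i^k$. Bound each of the three terms of the estimator by the second inequality in~\eqref{partials}, and use $|u|\le|u+1|+1$,~\eqref{stale}, and~\eqref{QU}. This gives
\[
G:=\langle|\mb g_u|_1\rangle\le9\ell\big(Q+\theta^2U+\theta^2\langle1\rangle\big)\le8L\theta U.
\]
Hence $\alpha\chi G\le4\theta U$. By~\eqref{P2} and~\eqref{gen},
\[
\langle|\wt{\mb u}-X|_1\rangle\le8\alpha\chi G\le32\theta U.
\]
Since $|X^{k+1}-X^k|\le\alpha|\mb g_u^k|_1$, it follows for $1\le j\le D$ that
\begin{equation}\label{freeze}
\sum_{k\ge D}\beta^{-k}\,\E|\wt{\mb u}^{k-j}-X^{k-D}|_1\le32\theta U+D\alpha G\le40\theta U.
\end{equation}
Also, $\beta^{-D}\ge1-D\alpha\wt\mu\ge1-\theta^2/4$. Therefore
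\begin{equation}\label{Xbig}
\sum_{k\ge D}\beta^{-k}\,\E|X^{k-D}|=\beta^{-D}\langle|X|\rangle\ge\beta^{-D}(1-32\theta)U\ge0.99\,U.
\end{equation}

\textbf{Step 3: An upper bound on the accumulated noise.}
The second coordinate of $\mb g_i^k$ equals $a_i^k+\zeta_i^k$, where $a_i^k$ is the SAGA estimator formed from $\partial_q\varphi$ and
\[
\zeta_i^k:=\ell\sigma_s\big(\wt u_i^k-\wt v_{i,s}^k\big)+\frac\ell M\sum_l\sigma_l\wt v_{i,l}^k,\qquad s=s_i^k.
\]
Here we used $\sum_l\sigma_l=0$, which also gives $\E_k\zeta_i^k=0$. By~\eqref{partials} and~\eqref{stale}, $\langle|\mb a|_1\rangle\le3\ell(1+\frac2{100})Q\le LQ/2$. For light nodes $i$, define
\[
W_i^k:=\sum_{j=1}^k(-1)^jt_j\big(\zeta_i^{k-j}-\zeta_{i'}^{k-j}\big),\qquad W:=\frac1n\sum_{i\le n_0}\sum_{k\ge D}\beta^{-k}\,\E|W_i^k|.
\]
For $k\ge D$, we have $y_i^k\le1/\nu+\exp(-\nu)\le2/\nu$. Applying~\eqref{P3} to the second coordinate, we get
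\[
\alpha|W_i^k|\le\frac2\nu\big(|q_i^k|+|q_{i'}^k|\big)+\alpha\sum_{j=1}^kt_j\big(|a_i^{k-j}|+|a_{i'}^{k-j}|\big).
\]
Summing over $i$ and $k$ and using~\eqref{QU} yields
\begin{equation}\label{Wup}
\alpha W\le\frac{4+2\alpha L\chi}\nu\,Q\le\frac{30\theta}\nu U.
\end{equation}

\textbf{Step 4: A lower bound on the accumulated noise.}
A variance bound would not control the first absolute moment of $W_i^k$ from below. Instead, we correlate $W_i^k$ with a bounded function of the last $D$ indices of node $i$.

Put $\Lambda:=(\sum_{j\le D}t_j^2)^{1/2}$ and $\tau_j:=t_j/\Lambda$, so that $\sum_{j\le D}\tau_j^2=1$. For $j\le J:=\lfloor1/\delta\rfloor\le D$, we have $t_j\ge j\lambda^{j-1}\ge j\exp(-1)$. Since $\sum_{j\le J}j^2\ge(J+1)^3/8$,
\begin{equation}\label{Lambda}
\Lambda\ge\delta^{-3/2}/8.
\end{equation}

Fix a light node $i$ and a time $k\ge D$. The variables $\varepsilon_j:=\sigma_{s_i^{k-j}}$, $1\le j\le D$, are independent, symmetric, and independent of $\mc F^{k-D}$. Define
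\[
\Phi:=\mathrm{sgn}(X^{k-D})\,\sin\Big(\sum_{j=1}^D(-1)^j\tau_j\varepsilon_j\Big).
\]
Then $\E|W_i^k|\ge\E[\Phi W_i^k]$.

Two groups of terms contribute nothing to this correlation. The terms of $W_i^k$ with $j>D$ are $\mc F^{k-D}$-measurable, and $\E_{k-D}\Phi=0$ by symmetry. For $j\le D$, the term $\zeta_{i'}^{k-j}$ has mean zero given $\mc F^{k-j}$ and all the indices of node $i$, and these data determine $\Phi$. Hence
\[
\E[\Phi W_i^k]=\sum_{j=1}^D(-1)^jt_j\,\E[\Phi\zeta_i^{k-j}].
\]

Write $\zeta_i^{k-j}=\ell\varepsilon_jX^{k-D}+\zeta_j'$. The remainder satisfies $\E_{k-j}\zeta_j'=0$ and
\[
\E|\zeta_j'|\le\ell\,\E\Big(|\wt u_i^{k-j}-X^{k-D}|+\frac2M\sum_l|\wt v_{i,l}^{k-j}|\Big).
\]
Let $S_j$ be the argument of the sine with its $j$-th summand removed, and let $\Phi_j:=\mathrm{sgn}(X^{k-D})\sin S_j$. Then $\Phi_j$ is determined by $\mc F^{k-j}$ and the indices drawn after time $k-j$, so $\E[\Phi_j\zeta_j']=0$. Since $|\Phi-\Phi_j|\le\tau_j$, we get
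\[
|\E[\Phi\zeta_j']|\le\tau_j\,\E|\zeta_j'|.
\]
For the main term, the addition formula for the sine and independence give
\[
(-1)^j\,\E[\Phi\varepsilon_jX^{k-D}]=\varrho\,\sin\tau_j\cdot\E[\cos S_j]\cdot\E|X^{k-D}|\ge\frac{\tau_j}4\,\E|X^{k-D}|.
\]
Here we used $\varrho\ge\frac23$, $\sin\tau_j\ge\frac56\tau_j$, and $\E\cos S_j\ge1-\frac12\E S_j^2\ge\frac12$. Altogether,
\[
\E|W_i^k|\ge\ell\Lambda\sum_{j=1}^D\tau_j^2\;\E\Big(\frac14|X^{k-D}|-|\wt u_i^{k-j}-X^{k-D}|-\frac2M\sum_l|\wt v_{i,l}^{k-j}|\Big).
\]
Multiply by $\beta^{-k}/n$ and sum over the light nodes and over $k\ge D$. Using $n_0/n\ge2/7$,~\eqref{Xbig},~\eqref{freeze}, and~\eqref{stale}, we obtain
\begin{equation}\label{Wlow}
W\ge\ell\Lambda\Big(\frac{0.99}{14}-40\theta-\frac2{100}\Big)U\ge\frac{\ell\Lambda}{25}U.
\end{equation}

\textbf{Step 5: Conclusion.}
Since $0<U<\infty$, inequalities~\eqref{Wup} and~\eqref{Wlow} give $\alpha\ell\nu\Lambda\le750\theta$. By~\eqref{Lambda} and $\ell=L/8$, this implies $\alpha L\eta\le48000\,\theta$. The lemma follows from~\eqref{theta}.\hfill$\square$

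\end{document}
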